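# How Short Is the Path from Quantization to Search?

Claude

*Autonomous unpublished manuscript*

## Abstract

Ram and Gray (2013) bounded the distance between a query and the point that defeatist search returns in a binary space-partitioning tree. Their bound involves the tree's vector quantization rate and the expansion constant of the data. We prove their theorem, with the same hypotheses and constants, in three short paragraphs and without auxiliary lemmas. The argument finds one far point in the query's node and applies the triangle inequality to it. It also shows that quantization can be left out of the proof unless the data in every internal node is dominated by a single direction. Finally, we show that the leading constant of the theorem is optimal.

## 1 Nearest-neighbor search with trees

A binary space-partitioning tree (BSP-tree) indexes a set $S\subset\mathbb{R}^{\mathbf D}$ of $n$ points by cutting space recursively with hyperplanes. The *kd*-tree [2] is the classical example. We identify each node with its region. The root is $\mathbb{R}^{\mathbf D}$, and every node is an intersection of half-spaces, hence convex. The cheapest way to search such a tree is to descend once and never backtrack, which is called *defeatist search*.

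**Algorithm 1** Defeatist search for a query $q$ at depth $l$

1. Descend from the root to the node $A$ at depth $l$ that contains $q$.
2. Return a point $p\in A\cap S$ closest to $q$.

The true nearest neighbor may lie outside $A$, so one needs to know how large $\|q-p\|$ can be. The main theorem of Ram and Gray [1, Theorem 3.1] gives an upper bound, and their guarantees on distance error, rank and margins are corollaries of it. Their proof first establishes a lemma on the mean quantization error of a node. It then covers the node by a ball whose radius depends on $\|q-p\|$, counts the points in that ball, and solves the resulting inequality for $\|q-p\|$.

*We use instead a ball that is too small to cover the node. Any one point that it misses proves the theorem.* After reviewing earlier work in Section 2, we make the following contributions:

- In Section 3 we give the complete proof. It uses only the definitions and the triangle inequality.
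- Also in Section 3, we show that the quantization step can be deleted whenever the quantization rate satisfies $\beta^*\ge\log_2 e\approx1.44$.
- In Section 4 we show that the factor 2 in the theorem cannot be lowered. The same example shows that a rounding step in the original proof needs a repair.

Section 5 closes with an open question.

## 2 Earlier work on search and quantization

**Search.** Liu et al. (2004) [3] studied defeatist search in trees with overlapping nodes. Dasgupta and Sinha (2013) [4] bounded the probability that it fails in randomized trees. Bazzani and Dasgupta (2026) [5] analyzed it for *kd*-trees on random data, including the expected distance to the returned point. These results concern particular trees and do not give the deterministic bound of [1]. The only earlier proof of that bound known to us is the original one.

The expansion constant comes from Karger and Ruhl (2002) [6]. We keep two ideas of Ram and Gray: doubling a ball that initially contains only the query, and controlling distances inside a node by its quantization error. Choosing the number of doublings from a point count is also a known device; see the proof of [4, Theorem 8]. Our contribution is a more direct way of combining these ideas.

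**Vector quantization.** Let $\mu(A)$ be the mean of $A\cap S$. The *cost* and the *quantization error* of a node $A$ are

$$W(A)=\sum_{x\in A\cap S}\|x-\mu(A)\|^2,\qquad \mathcal V_S(A)=\frac{W(A)}{|A\cap S|}.$$

The cost is the usual $k$-means objective for one cluster. Freund et al. (2007) [7], Dasgupta and Freund (2008) [8] and Verma et al. (2009) [9] bounded how much various splitting rules reduce the error, and the last two papers iterate this reduction over the levels of a tree.

**Definition 2.1.** *A split of $A$ into $A_1,A_2$ has improvement rate $\beta>1$ if*

$$W(A_1)+W(A_2)\le(1-1/\beta)\,W(A).\tag{1}$$

This is [1, Definition 2.1] multiplied through by $|A\cap S|$, except that we also allow equality.

## 3 A direct proof of the approximation guarantee

The theorem uses two more definitions.

**Definition 3.1.** *For $0\le\omega<1$, a split of $A$ into $A_1,A_2$ is $\omega$-balanced if $|A_1\cap S|$ and $|A_2\cap S|$ differ by at most $\omega|A\cap S|$. Equivalently, each child receives at least a fraction $(1-\omega)/2$ of the points.*

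**Definition 3.2.** *For a finite set $Y$, write $\mathcal B(y,r)=\{z\in Y:\|z-y\|<r\}$. The expansion constant of $Y$ is the least $c\ge2$ with $|\mathcal B(y,2r)|\le c\,|\mathcal B(y,r)|$ for all $y\in Y$ and $r>0$.*

**Theorem 3.1** (Ram and Gray [1]). *Let $T$ be a BSP-tree on a set $S\subset\mathbb R^{\mathbf D}$ of $n$ points, let $q\in\mathbb R^{\mathbf D}$, and put $\psi=\frac1{2n^2}\sum_{x,y\in S}\|x-y\|^2$. Assume:*

*(C1) For every convex $A$, the set $A\cap(S\cup\{q\})$ has expansion constant at most $\tilde c$.*

*(C2) $T$ has $\omega$-balanced splits and is complete down to a depth $L<\log_2(n/\tilde c)\,/\,(1-\log_2(1-\omega))$.*

*(C3) Every split of $T$ satisfies (1) with $\beta=\beta^*$.*

*(C4) For a fixed $\eta\ge8$, every node $A$ satisfies $\|x-y\|^2\le\eta\,\mathcal V_S(A)$ for all $x,y\in A\cap S$.*

*Put $\alpha=1/(1-\omega)$. Then, for every depth $l\le L$, the output $p$ of Algorithm 1 satisfies*

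$$\|q-p\|\le d^u=\frac{2\sqrt{\eta\psi}\;(2\alpha)^{l/2}\,e^{-l/(2\beta^*)}}{\left(n/(2\alpha)^l\right)^{1/\log_2\tilde c}-2}.\tag{2}$$

*Proof.* Let $A$ be the node searched, and put $d=\|q-p\|$, $M=n/(2\alpha)^l$ and $k=\lfloor\log_{\tilde c}M\rfloor$. The depth limit in C2 says that $(2\alpha)^L<n/\tilde c$, so $M>\tilde c$. Since $M^{1/\log_2\tilde c}=2^{\log_{\tilde c}M}$, we have

$$0<M^{1/\log_2\tilde c}-2<2\,(2^k-1).\tag{3}$$

In particular $d^u\ge0$, so we may assume $d>0$.

The root has $n$ points and cost $n\psi$, because $\sum_{x,y}\|x-y\|^2=2n\sum_x\|x\|^2$ when the origin is the mean of $S$. A child has at least $1/(2\alpha)$ of its parent's points by C2, and at most $1-1/\beta^*\le e^{-1/\beta^*}$ of its parent's cost by C3. Hence $|A\cap S|\ge M$ and $W(A)\le n\psi\,e^{-l/\beta^*}$.

In the set $(A\cap S)\cup\{q\}$, the ball $\mathcal B(q,d)$ contains only $q$. By C1, the ball $\mathcal B(q,2^kd)$ therefore contains at most $\tilde c^{\,k}\le M$ points, $q$ included, so it misses some $x\in A\cap S$. The triangle inequality and C4 give

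$$(2^k-1)\,d\;\le\;\|x-p\|\;\le\;\sqrt{\eta\,W(A)/M}\;\le\;\sqrt{\eta\psi}\;(2\alpha)^{l/2}\,e^{-l/(2\beta^*)}.\tag{4}$$

Together with (3), this is (2). ∎

**Comparison with the original proof.** Two changes account for the simplification.

First, the integer $k$ is fixed without reference to $d$, so $d$ appears in just one linear inequality. In [1], the number of doublings is a rounded logarithm of $(\Delta+d)/d$, where $\Delta$ is the diameter of $A\cap S$. One must then count the points in a covering ball, remove the rounding, and invert a power to recover $d$. Our proof has no covering ball and no inversion, and its only rounding is the numerical fact (3).

Second, we track the total cost, where [1] tracks the mean error. A recursion for mean errors has to carry the relative sizes of the two children through every level. That is the work done by [1, Lemma 3.1] and its proof in the appendix of that paper. For costs, one simply drops a nonnegative term from (1), and the size of the node enters once, at the end.

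The identity for the cost of the root is standard [8] and is used in both proofs. Nothing is lost by the changes: by (3), the bound (4) is at least as strong as (2).

**Role of the conditions in Theorem 3.1.** The proof uses C1 only for balls centered at $q$ in the searched node, and C4 only in that node. It needs balance and C3 only along the query's path, and it never uses $\eta\ge8$. Since it ends by bounding the distance between two data points, we may also apply C4 at the root instead.

**Corollary 3.1.** *Assume C1 and C2, and assume C4 at the root. For $l\le L$, with $M$ and $k$ as above,*

$$\|q-p\|\le\frac{\sqrt{\eta\psi}}{2^k-1}\le\frac{2\sqrt{\eta\psi}}{M^{1/\log_2\tilde c}-2}.\tag{5}$$

*Proof.* Inequality (3) and the first inequality of (4) use only C1 and C2. The root has quantization error $\psi$, so C4 gives $\|x-p\|^2\le\eta\psi$. ∎

If $\beta^*\ge\log_2e$, then $(2\alpha)^{l/2}e^{-l/(2\beta^*)}\ge1$, and (5) already implies (2). In this range the theorem needs no information on how the splits reduce quantization error. Ram and Gray mention the same threshold as a condition for $d^u$ to be monotone in $l$.

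The remaining range is narrow. Let $\lambda_1\ge\dots\ge\lambda_{\mathbf D}$ be the covariance eigenvalues of the data in an internal node $A$ with children $A_1,A_2$. Choose orthonormal coordinates in which $\mu(A_1)-\mu(A_2)$ lies along the first axis. In every other coordinate both children have the mean of their parent, so the split saves no cost there. In the first coordinate it saves at most $|A\cap S|\lambda_1$. Since $W(A)=|A\cap S|\sum_i\lambda_i$, inequality (1) forces

$$1/\beta^*\le\lambda_1\Big/\sum_i\lambda_i.$$

Thus $\beta^*<\log_2e$ is possible only if, in every internal node, one direction carries more than $\ln2\approx69\%$ of the variance.

## 4 Tightness of the constant

This section is not needed for the proof of Theorem 3.1. The factor 2 in (2) arises from rounding, so one might hope to remove it. The following example rules this out.

**Proposition 4.1.** *For every $\varepsilon\in(0,1)$, there is a sequence of instances on the real line that satisfy C1–C4 and have $\|q-p\|=1$ and $d^u\to1+\varepsilon$. Hence the factor 2 in the numerator of (2) cannot be replaced by a smaller constant.*

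*Proof.* For a large integer $t$, take $q=0$, $\tilde c=4t+2$ and

$$S=\{1+i/t:\ 0\le i<t\}\ \cup\ \{2+j/t^2:\ 0\le j\le\varepsilon t^2\},$$

where $i$ and $j$ are integers. The gaps between consecutive points of $S$ lie between $1/t^2$ and $1/t$.

To check C1, let $Y$ be the intersection of $S\cup\{0\}$ with an interval. Fix $y\in Y$ and $r>0$, and write $N(r)=|\mathcal B(y,r)|\ge1$. If $\mathcal B(y,r)$ contains $Y\cap S$, then $N(2r)\le N(r)+1\le2N(r)$. Otherwise the ball misses some $z\in Y\cap S$, and $Y$ contains every point of $S$ between $y$ and $z$. There are two cases.

- If $y\in S$, walking from $y$ towards $z$ in steps of at most $1/t$ shows that $N(r)\ge rt$. Hence $N(2r)\le4rt^2+2\le(4t+2)N(r)$.
- If $y=0$, put $u=\max(r-1,0)$. Walking from $1$ towards $z$ shows that $N(r)\ge ut$. Hence $N(2r)\le t+2+2ut^2\le(3t+2)N(r)$.

Take the one-node tree, with $l=L=0$ and $\omega=0$. Condition C3 is vacuous, and C2 holds for large $t$ because $n\sim\varepsilon t^2$. Let $\Delta$ be the diameter of $S$ and set $\eta=\Delta^2/\psi$. As $t\to\infty$, we have $\Delta\to1+\varepsilon$, and $\psi$ tends to $\varepsilon^2/12$, the variance of the uniform distribution on $[2,2+\varepsilon]$. So $\eta\ge8$ for large $t$, and C4 holds.

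The search returns $p=1$. Since $n^{1/\log_2\tilde c}\to4$,

$$d^u=\frac{2\Delta}{n^{1/\log_2\tilde c}-2}\longrightarrow1+\varepsilon.\qquad∎$$

**Rounding in the original proof.** The argument printed in [1] passes through the inequality $d\le\Delta/(m^{1/\log_2\tilde c}-2)$, where $m=|A\cap S|$. In the limit of our example this reads $1\le(1+\varepsilon)/2$, which is false. The cause is that the number of doublings is written as $\log_2\lceil(\Delta+d)/d\rceil$, where $\lceil\log_2((\Delta+d)/d)\rceil$ is needed. The repair costs exactly the factor 2 that the theorem already contains, so the statement in [1] is correct. Our comparison in Section 3 applies equally to the repaired proof.

## 5 Conclusions and an open question

The guarantee of Ram and Gray follows from one point of the searched node. Bounded expansion places that point far from the query, while the absence of outliers keeps it close to the returned candidate.

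For $\beta^*\ge\log_2e$, the same point gives the bound (5), which is at least as strong as (2) and does not involve $\beta^*$. In that range, (2) alone gives no reason to prefer one splitting rule to another with the same balance. This makes concrete a general caution about comparing upper bounds that was raised in the public reviews of [1]. The experiments in [1, 9] nevertheless find that better quantizers search better. It would be interesting to have a guarantee under C1–C4, perhaps averaged over queries, that reflects this for large $\beta^*$.
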